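# Worst-Case Delay in Preconditioned Gradient Subspace Iteration Eigensolvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned gradient subspace iterations are known to be asymptotically cluster robust. This paper shows that the property can fail in the initial phase. We consider all methods that apply the Rayleigh–Ritz procedure in a subspace containing the current block and its preconditioned residuals. The last Ritz value is assumed to have passed the first eigenvalue outside the block by a margin $\delta$. We find the exact coefficient of $\log(1/\delta)$, as $\delta\to0$, in the worst-case number of steps needed to resolve an eigenvalue distinct from its successor. For closely and evenly spaced eigenvalues, $p$ guard vectors reduce this coefficient by a factor of order $\sqrt p$ rather than $p$. With a gap $g$ at the block boundary and block size about $1/g$, a well separated extreme eigenvalue can be missed for order $g^{-1}\log(1/g)$ steps, although inverse subspace iteration from the same start needs only $O(\log(1/g))$.

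The examples use either a fixed preconditioner with specially enlarged trial subspaces, or block steepest descent with step-dependent preconditioners arbitrarily close to a fixed one. For small relative gaps, a lower bound of the same order holds for LOBPCG with step-dependent preconditioners of condition number at most 16.

## 1 Introduction

We consider the computation of a few smallest eigenvalues of

$$Lu=\lambda Mu, \tag{1}$$

where $L$ and $M$ are real symmetric positive definite matrices. Block methods usually iterate more vectors than are wanted. With these additional *guard* vectors, the speed of convergence to a wanted eigenvalue should depend on its distance to the first eigenvalue outside the block, and not on its neighbours. This property is called cluster robustness.

Inverse subspace iteration has the property from the first step [4]. Ovtchinnikov [9] proved it asymptotically for a large class of preconditioned methods. His fast estimates apply once the wanted Ritz values have passed the next eigenvalue. Before that moment he gives a slower estimate, governed by the gap at the block boundary.

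The purpose of this paper is to determine how long the slow phase can last. We obtain matching upper and lower bounds on the leading term of its length, for every spectrum and every condition number of the preconditioner. In particular, the dependence on the boundary gap cannot be removed for the class studied in [9], even with exact preconditioning.

Section 2 describes the methods and the known estimates, and Section 3 states the new results. The technical arguments are in the appendix.

## 2 The methods and known estimates

As in [9], we use the reciprocals $\mu_j=1/\lambda_j$, numbered from 0 in decreasing order, with eigenvectors $u_j$. The smallest one is $\mu_{\min}$. Angles are measured in the scalar product of $L$.

Let $\mathcal I^i$ be an $m$-dimensional subspace with Ritz values $\mu_0^i\ge\dots\ge\mu_{m-1}^i$, and let $\mathcal R^i$ be the span of its Ritz residuals. Let the symmetric preconditioners $K_i$ satisfy

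$$\kappa^{-1}L^{-1}\le K_i\le L^{-1}. \tag{2}$$

Their scaling is immaterial. A *run* is a sequence in which $\mathcal I^{i+1}$ is spanned by the $m$ leading Ritz vectors of a trial subspace

$$\mathcal X^i\supset\mathcal I^i+K_i\mathcal R^i. \tag{3}$$

For $K_i=K$ this is scheme (17) of [9]. The estimates there are proved step by step, so they also cover varying $K_i$. Equality in (3) gives block preconditioned steepest descent (BPSD). Adding $\mathcal I^{i-1}$ to the right-hand side for $i\ge1$ gives LOBPCG [6]. We make the standard assumption

$$\mu_{m-1}^0>\mu_m. \tag{4}$$

For inverse subspace iteration, $\mathcal I^{i+1}=L^{-1}M\mathcal I^i$, assumption (4) implies Knyazev's estimate [4]

$$\frac{\mu_l-\mu_l^i}{\mu_l^i-\mu_m}\le\Big(\frac{\mu_m}{\mu_l}\Big)^{2i}\,\frac{\mu_l-\mu_{m-1}^0}{\mu_{m-1}^0-\mu_m},\qquad 0\le l<m. \tag{5}$$

The eigenvalues between $\mu_l$ and $\mu_m$ do not appear in it.

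For a preconditioned iteration with a fixed step size, Bramble, Pasciak and Knyazev [1] obtained a comparable rate under a strong condition on the initial angle. The sharp one-step estimates for BPSD in [8] need no such condition, but they involve consecutive eigenvalues.

Theorem 1 of [9] contracts the sum of all $m$ errors under (4), with a factor governed by $\mu_{m-1}-\mu_m$. Once also $\mu_l^i>\mu_{l+1}$, Theorem 2 of [9] contracts the sum of the first $l+1$ errors with the asymptotic factor $((1-\xi)/(1+\xi))^2$, where $\xi=(1-\mu_m/\mu_l)/\kappa$.

More recently, Zhou and Neymeyr [11, 12] derived multi-step estimates modelled on (5). For inexact preconditioning they use an alternative quality parameter, defined through auxiliary iterates. Corollary 1 below shows that (2)–(4) alone cannot give such an estimate.

## 3 New results

Fix $\kappa\ge1$ and $\mu_0\ge\dots\ge\mu_{m-1}>\mu_m>\mu_{\min}>0$. Put

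$$g_j=\frac{\mu_j-\mu_m}{\mu_m-\mu_{\min}},\qquad \theta_j^i=\frac{\mu_j^i-\mu_m}{\mu_m-\mu_{\min}},\qquad \xi_j=\frac{g_j}{\kappa},\qquad g_*=\min\{g_{m-1},\tfrac12\}.$$

Fix $l<m$ with $\mu_l>\mu_{l+1}$, and a level $\nu\in(g_{l+1},g_l)$. Let $N_l(\delta)$ be the supremum of the first index $i$ with $\theta_l^i\ge\nu$. The supremum is taken over all problems (1), of any dimension, with these values of $\mu_0,\dots,\mu_m,\mu_{\min}$, and over all runs with $\theta_{m-1}^0\ge\delta$.

For $\omega_l\ge\dots\ge\omega_{m-1}>0$ define

$$T(\omega)=\frac1{\omega_l}\sum_{k=l}^{m-1}\ \prod_{j=k+1}^{m-1}\Big(1-\frac{\omega_j}{\omega_l}\Big). \tag{6}$$

We start with two non-asymptotic lower bounds. Given $\varepsilon\in(0,1)$, we say that a run *stalls for $N$ steps* if

$$\theta_l^i\le\max\{g_{l+1},\varepsilon g_{m-1}\}\quad\text{and}\quad\cos\angle(u_l,\mathcal I^i)\le\varepsilon\qquad(0\le i\le N).$$

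For $l<m-1$ the first condition simply says that $\mu_l^i\le\mu_{l+1}$.

**Theorem 1.** *Let $\xi_l\le\xi^\circ<1$ and*

$$\omega_j=2\log\frac{1+\xi_j}{1-\xi_j}. \tag{7}$$

*There is $C=C(\varepsilon,\kappa,\xi^\circ)$ such that for every $0<\delta\le g_*^C$ there are a problem with the given spectral data, a fixed $K$ satisfying (2), and a run with $\theta_{m-1}^0\ge\delta$ that stalls for*

$$N\ge T(\omega)\Big((1-\varepsilon)\log\frac1\delta-C\log\frac1{g_*}\Big) \tag{8}$$

*steps. These steps are generated both*

*(a) by scheme (3) with $K_i=K$ and $\dim\mathcal X^i\le3m$, and*

*(b) by BPSD with preconditioners satisfying $(1-\varepsilon)K\le K_i\le(1+\varepsilon)K$.*

**Proof.** Combine Lemmas 5, 6 and 7. □

**Theorem 2.** *There are $g^\circ>0$ and $C$, depending only on $\varepsilon$, with the following property. If $g_l\le g^\circ$ and $0<\delta\le g_*^C$, then some problem with the given spectral data has an LOBPCG run with $\theta_{m-1}^0\ge\delta$ that stalls for $N$ steps, where (8) holds with $\omega_j=g_j$. Its step-dependent preconditioners satisfy (2) with $\kappa=16$.*

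**Proof.** Combine Lemmas 5 and 8. □

The main result shows that the coefficient in Theorem 1 is exact.

**Theorem 3.** *If $\xi_l<1$, then, with $\omega_j$ given by (7),*

$$\lim_{\delta\to0}\frac{N_l(\delta)}{\log(1/\delta)}=T(\omega).$$

*If $\xi_l\ge1$, the limit is 0. The limit is unchanged if only runs with a fixed preconditioner are admitted. For $\kappa>1$ it is also unchanged if only BPSD runs with step-dependent preconditioners are admitted.*

**Proof.** For $\xi_l<1$, Lemma 3 gives the upper bound and Theorem 1(a) the lower bound. For BPSD, apply Theorem 1(b) with $\kappa'<\kappa$ and $\varepsilon$ so small that $K_i/(1+\varepsilon)$ satisfies (2). Then let $\kappa'\to\kappa$. For $\xi_l\ge1$, Lemma 3 allows arbitrarily large $\omega_l$, and $T(\omega)\le(m-l)/\omega_l$. □

Lemma 3 with $\omega_j=g_j/4$ also shows that the coefficient of $\log(1/\delta)$ in Theorem 2 is optimal within the factor $4/(1-\varepsilon)$.

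From (6) we have

$$\frac1{\omega_l}\le T(\omega)\le\min\Big\{\frac{m-l}{\omega_l},\ \frac1{\omega_{m-1}}\Big\}.$$

The left-hand value is the one that cluster robustness would suggest. It is approached when $\mu_l,\dots,\mu_{m-1}$ coalesce. The value $1/\omega_{m-1}$, which depends only on the boundary gap and $\kappa$, is approached when many guard eigenvalues equal $\mu_{m-1}$.

**Corollary 1.** *Fix $\varepsilon$, $\mu_{\min}=1$, $\mu_m=2$ and $\mu_0=2+\min\{\frac12,g^\circ\}$. For small $g$, let $m=\lceil1/g\rceil$ and $\mu_1=\dots=\mu_{m-1}=2+g$. Consider any of the following methods:*

1. *scheme (3) with $K=L^{-1}$;*
2. *BPSD with step-dependent $K_i$ between $(1-\varepsilon)L^{-1}$ and $(1+\varepsilon)L^{-1}$;*
3. *LOBPCG with step-dependent $K_i$ and $\kappa=16$.*

*There are a problem with these data and a run satisfying (4) with $\mu_0^i\le\mu_1$ for all $i\le cg^{-1}\log(1/g)$, where $c=c(\varepsilon)>0$. From the same $\mathcal I^0$, inverse subspace iteration approximates $\mu_0$ to any fixed accuracy in $O(\log(1/g))$ steps.*

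**Proof.** Take $l=0$. In both Theorem 1 (with $\kappa=1$) and Theorem 2,

$$T(\omega)=\omega_1^{-1}\big(1-(1-\omega_1/\omega_0)^m\big)\ge c/g.$$

Choose $\delta=g^{(C+1)/(1-\varepsilon)}$ and compare (8) with (5). □

Thus no bound $\mu_0-\mu_0^i\le(m/\delta)^pq^i$ holds for these methods with $p$ and $q<1$ depending only on $\kappa,\mu_0,\mu_m,\mu_{\min}$. In the first case every trial subspace contains $L^{-1}M\mathcal I^i$. Each step is therefore at least as good as a step of inverse iteration from the same subspace, yet the whole run is exponentially slower.

**Corollary 2.** *Let $p=m-l$ and $g_j=(m-j)d$ for $l\le j<m$. As $d\to0$, the limit in Theorem 3 is asymptotic to*

$$\frac{\kappa}{4d}\,\frac{Q(p)}p,\qquad Q(p)=\sum_{r=0}^{p-1}\prod_{s=1}^r\Big(1-\frac sp\Big).$$

**Proof.** Substitute $\omega_j\sim4(m-j)d/\kappa$ in (6). □

Here $Q$ is Ramanujan's function, and $Q(p)\sim\sqrt{\pi p/2}$ as $p\to\infty$ [2]. The guard vectors enlarge the gap $p$ times, but they shorten the worst-case delay only about $\sqrt{2p/\pi}$ times.

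Formula (6) has a simple interpretation. A Ritz value starting at $\delta$ can increase its logarithm by about $\log(1/\delta)$. A missing eigenvector $u_j$ uses up this allowance at the rate $\omega_j$. Just before the Ritz vector heading for $u_l$ escapes, our runs exchange it with one heading for a guard eigenvector. The approach to $u_l$ then starts again with whatever allowance the second vector has left. The order of the exchanges resembles the scheduling rule that puts the shortest remaining job on the fastest machine [10].

**Remark 1.** The upper bound also covers blocks of size $n>m$, as in [9], because their leading $m$ Ritz vectors form a run. For $m=1$ and $\kappa=1$, the condition $\xi_0<1$ is the one under which Knyazev and Skorokhodov found starting vectors that linger near $u_1$ [5, §1.3].

**Remark 2.** The lower bounds concern specially constructed runs. We claim no such bound for BPSD or LOBPCG with a single fixed preconditioner, or for random initial subspaces.

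## A Proofs

### A.1 Notation

After the substitution $u\mapsto L^{1/2}u$ we may take $L=I$. Put $B=(M-\mu_mI)/(\mu_m-\mu_{\min})$. Then $B\ge-I$, its positive eigenvalues are $g_0,\dots,g_{m-1}$, and its Ritz values are the $\theta_j^i$. By the minimax principle these never decrease along a run.

For a basis matrix $X$ we write $\Theta=(X^TX)^{-1}X^TBX$ and $R=BX-X\Theta$. The columns of $R$ span the Ritz residuals. A prime refers to the next iterate.

If $B$ is positive definite on an $m$-dimensional subspace $\mathcal I'$, then it is negative semidefinite on the $B$-orthogonal complement of $\mathcal I'$. This has the following consequence for such a subspace.

**(RR)** If $\mathcal X\supset\mathcal I'$ is orthogonal to the residuals of $\mathcal I'$, then $\mathcal I'$ is the leading Ritz subspace of $\mathcal X$.

### A.2 The upper bound

Fix $\omega_l\ge\dots\ge\omega_{m-1}>0$ with $\tanh(\omega_j/4)\le\xi_j$. Equality here is equivalent to (7). In this subsection $\eta>0$ is sufficiently small, and constants depend only on the spectral data, $\kappa$, $\nu$ and $\omega$.

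Call an iterate *nearly invariant* if $\|R\|\le\eta$ for an orthonormal basis $X$. It is then invariant under $\tilde B=B-RX^T-XR^T$, and $\|B-\tilde B\|\le\eta$. So each Ritz value is either *low* (at most $\eta$) or *high* (at least $g_{m-1}-\eta$). A step is *quiet* if both iterates are nearly invariant and have equally many high Ritz values.

**Lemma 1.** *All but $O(\eta^{-2})$ steps of a run are quiet.*

**Proof.** The sum of the Ritz values on the range of $X+tK_iR$ has derivative $2\operatorname{Tr}(R^TK_iR)\ge2\|R\|_F^2/\kappa$ at $t=0$. Its second derivative is $O(\|R\|_F^2)$ on a fixed interval around 0. Hence each step increases the sum by at least a constant times $\|R\|_F^2$ (cf. [9, Lemma 23]). The sum is bounded, and the number of Ritz values above $\eta$ changes at most $m$ times. □

**Lemma 2.** *Consider a quiet step with $k$ high Ritz values and $\theta_l'<\nu$. Put $k^*=\max\{k,l\}$, $\hat\omega_{k^*}=\omega_l$, and $\hat\omega_j=\omega_j$ for $j>k^*$. Then $k^*<m$ and*

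$$\sum_{j=p}^{m-1}\log\frac{\theta_j'}{\theta_j}\ge\sum_{j=p}^{m-1}\hat\omega_j-O(\sqrt\eta),\qquad k^*\le p<m.$$

**Proof.** Write $K=K_i$ and $\mathcal X=\mathcal X^i$. Let $V,V'$ hold the high Ritz vectors and $U,U'$ the low ones, scaled to $(Bu,u)=1$. In this proof $\Theta,\Theta'$ are the diagonal matrices of low Ritz values.

*Deflation.* The matrix $\hat B=B-BV'V'^TB$ has exactly $m-k$ positive eigenvalues $\hat g_k\ge\dots\ge\hat g_{m-1}$. By interlacing, $\hat g_j\ge g_j$. Up to $O(\eta)$, $\hat B$ is the matrix $\tilde B$ of the new iterate with its high Ritz values replaced by zero. Hence $\hat B\ge-(1+O(\eta))I$.

Further, $\tilde B$ has $l+1$ eigenvalues that are at least $g_l-\eta>\nu$, and at most $l$ of them are removed. So $k<m$ and $\hat g_k\ge g_l-O(\eta)$. Altogether,

$$\hat g_j/\kappa\ge\tanh(\hat\omega_j/4)-O(\eta),\qquad j\ge k^*. \tag{9}$$

*Reduction to singular values.* Let $H=U'^TBU$, with singular values $\sigma_k\ge\dots\ge\sigma_{m-1}$. The Galerkin condition gives $U'^TBy=\Theta'U'^Ty$ for $y\in\mathcal X$. Thus $U'H$ is the orthogonal projection of $U$ onto the range of $U'$, and

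$$H^T\Theta'^{-1}H\le\Theta^{-1}.$$

By Horn's inequality [3], the product of the $q$ largest singular values is submultiplicative. Applying it to $\Theta^{-1/2}H^{-1}$ reduces the lemma to

$$2\log\sigma_j\ge\hat\omega_j-O(\sqrt\eta),\qquad j\ge k^*. \tag{10}$$

*A test vector.* Let $\|v\|=1$, $x=Uv$ and $\beta=1+\|Bx\|$. Then $Bx=r+U\Theta v$, where $r\in\mathcal R^i$ and $\|U\Theta v\|\le\sqrt\eta$.

The columns of $V$ have residuals $O(\eta)$, and all Ritz values of $\mathcal X$ other than those of $V'$ are at most $\eta$. So the ranges of $V$ and $V'$ are at an angle $O(\eta)$. Since $V^TBx=0$, we get $V'^TBx=O(\eta\beta)$. Therefore

$$\hat Bx=r+O(\sqrt\eta\,\beta),\qquad(\hat Bx,x)=1-O(\eta^2\beta^2).$$

For bounded $\tau$ let $y=x+\tau Kr\in\mathcal X$. By the semidefiniteness noted in A.1, $(\hat By,y)\le\|U'^TBy\|^2$. Also

$$U'^TBy=Hv+\tau\Theta'U'^TKr=Hv+O(\sqrt\eta\,\beta).$$

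The vector $\hat y=(I+\tau K\hat B)x$ differs from $y$ by $O(\sqrt\eta\,\beta)$, and $\|\hat B\hat y\|=O(\beta)$. Hence

$$(\hat B\hat y,\hat y)\le\|Hv\|^2+O(\sqrt\eta)\big(\beta^2+\|Hv\|^2\big). \tag{11}$$

For $\tau=1$ the left side is at least $(\hat Bx,x)+(1-O(\eta))\|\hat Bx\|^2/\kappa$. This exceeds a constant times $\beta^2$, so $\beta=O(\|Hv\|)$.

*Choice of $v$ and $\tau$.* Let $\alpha_s$ be the eigenvalues of $K^{1/2}\hat BK^{1/2}$, and let $x_s$ be the corresponding coordinates of $K^{-1/2}x$. By (2) and the minimax principle, all $\alpha_s\ge-e$ with $e=1+O(\eta)$, and the positive ones are at least $\hat g_k/\kappa,\dots,\hat g_{m-1}/\kappa$ respectively.

Fix $j\ge k^*$ and require $x_s=0$ for the $m-1-j$ smallest positive eigenvalues. This leaves a space of vectors $v$ of dimension at least $j-k+1$. By (9), the other positive eigenvalues are at least $a=\tanh(\hat\omega_j/4)-O(\eta)$.

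Take $\tau=2/(e-a)$ and $\rho=(e+a)/(e-a)$. Then $|1+\tau\alpha|\le\rho$ on $[-e,0]$, and $1+\tau\alpha\ge\rho$ for $\alpha\ge a$. Consequently

$$(\hat B\hat y,\hat y)=\sum_s\alpha_s(1+\tau\alpha_s)^2x_s^2\ge\rho^2(\hat Bx,x).$$

Now (11) gives $\|Hv\|^2\ge\rho^2(1-O(\sqrt\eta))$ on that space, which proves (10). □

**Lemma 3.** $\displaystyle\limsup_{\delta\to0}N_l(\delta)/\log(1/\delta)\le T(\omega)$.

**Proof.** Put

$$w_k=\frac1{\omega_l}\prod_{j=k+1}^{m-1}\Big(1-\frac{\omega_j}{\omega_l}\Big),\qquad f=\sum_{k=l}^{m-1}w_k\log\theta_k.$$

The weights are nonnegative and nondecreasing, their sum is $T(\omega)$, and $w_j\omega_j=\omega_l(w_j-w_{j-1})$. The quantity $f$ never decreases. In a step covered by Lemma 2, summation by parts gives

$$f'-f\ge w_{k^*}\omega_l+\sum_{j>k^*}w_j\omega_j-O(\sqrt\eta)=1-O(\sqrt\eta).$$

The total increase of $f$ is at most $T(\omega)\log(g_l/\delta)$. By Lemma 1,

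$$N_l(\delta)\le(1+O(\sqrt\eta))\,T(\omega)\log(g_l/\delta)+O(\eta^{-2}).$$

Divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\eta\to0$. □

### A.3 A common construction for the lower bounds

We may assume $l=0$, because $u_0,\dots,u_{l-1}$ can be included in every iterate.

From now on $\eta$ is small in terms of $\varepsilon,\kappa,\xi^\circ$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\xi^\circ$, and are absolute in the proof of Theorem 2. Constants denoted by $C$ may also depend on $\eta$. None depends on $m$.

We use two further parameters, $\zeta=g_*^{C_1}$ and $\Phi=g_*^{-C_2}$, with large exponents chosen in this order. A matrix is *negligible* if its norm is at most $g_*^{-O(1)}(\zeta+\Phi^{-1})$. Negligible terms can thus be made smaller than any prescribed power of $g_*$.

**The iterates.** Let $G=\operatorname{Diag}(g_j)$ and $B=G\oplus0\oplus(-I)$ on $\mathbb R^m\oplus\mathbb R^m\oplus\mathcal E_-$. We call the indices $0,\dots,m-1$ *slots*. In each step some slots are *active*, and all matrices below are restricted to them. The active part of the iterate and its residual are

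$$X_i=\begin{pmatrix}G^{-1/2}\\F_i\\Z_i\end{pmatrix},\qquad R_i=\begin{pmatrix}G^{-1/2}(G-\Theta_i)\\-F_i\Theta_i\\-Z_i(I+\Theta_i)\end{pmatrix}.$$

Here $F_i$ is square, $S_i=Z_i^TZ_i<I$, and

$$\Theta_i=(G^{-1}+F_i^TF_i+S_i)^{-1}(I-S_i). \tag{12}$$

Multiplying out gives

$$X_p^TR_q=I-(G^{-1}+F_p^TF_q)\Theta_q-Z_p^TZ_q(I+\Theta_q). \tag{13}$$

We first prescribe $S_i$ and diagonal approximations $\Gamma_i$ to $Z_i^TZ_{i+1}$. We then compute the $F_i$ backwards in time, and finally construct the $Z_i$ forwards.

**Tracks.** The diagonal entries $(s_i,\gamma_i)$ of $S_i,\Gamma_i$ in one slot form its *track*. The *multipliers* of the track are $\psi_i=(1-\gamma_i)/(1-s_{i+1})$. Slot $j$ has a constant track, called *rest*, with multiplier $\rho_j$. Sections A.4 and A.5 supply tracks with the following properties.

- **(T1)** $0<s_i<1$, $(1-s_i)^{-1}=O(1)$, $|\gamma_i|\le1$, and $0<(\psi_i-1)^{-1}=O(1/g_*)$.
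- **(T2)** $2\log\rho_j\le(1+O(\eta))\omega_j$ and $\omega_0=O(1)$.
- **(T3)** For each $\bar P\ge1$ there is $n\le C\log(\bar P/g_*)$ such that, for all $j\ge1$ and $P\in[1,\bar P]$, slot $j$ has an $n$-step track from rest to rest whose multipliers have the product $P\rho_0^n$.

Put $\Psi_i=(I-S_{i+1})^{-1}(I-\Gamma_i)$. Except as specified next, the slots are at rest and $S_i$ is diagonal.

**Exchanges.** An *exchange* of slots $0$ and $j$, starting at time $t$, takes $h=n+5$ steps:

1. The entries $(0,j)$ and $(j,0)$ of $S_{t+1}$ equal $\zeta$.
2. From time $t+2$ to $t+n+2$, slot $j$ follows a track from (T3).
3. The entries $(0,j)$ and $(j,0)$ of $S_{t+n+3}$ equal $-\zeta$.
4. At time $t+h$ slot $j$ is *released*, that is, it ceases to be active.

On slots $0,j$ the matrices $\Psi_t$ and $\Psi_{t+n+2}$ have the form

$$\begin{pmatrix}p_{00}&\pm p_{0j}\\\pm p_{j0}&p_{jj}\end{pmatrix}$$

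with opposite signs. Here $p_{00}$ is of order 1, and $p_{0j},p_{j0}$ are positive and of order $\zeta$. The other factors of $W=\Psi_{t+h-1}\cdots\Psi_t$ are diagonal, so

$$W_{00}=\rho_0^{n+2}\big(p_{00}^2\rho_0-p_{0j}p_{j0}\rho_jP\big).$$

Choose $P$, of order $\zeta^{-2}$, so that

$$W_{00}=0. \tag{14}$$

A common $h\le C\log(1/g_*)$ serves for all $j$. Since $\|\Psi_i\|=O(1)$, all partial products of $W$ have norm at most $g_*^{-C}$.

**The timetable.** Given $\ell\ge0$, put $t_0=\lfloor\ell/\omega_0\rfloor$. For $j=1,\dots,m-1$ let

$$d_j=\lfloor(\ell-\omega_jt_{j-1})/\omega_0\rfloor.$$

If $d_j\ge h$, slot $j$ is active from time 0, its exchange starts at $t_{j-1}$, and $t_j=t_{j-1}+d_j$. Otherwise slot $j$ is never active, and $t_j=t_{j-1}$. Slot 0 is always active. Put $N=t_{m-1}$.

Starting from the scalar $F_N=\Phi$, we shall define the $F_i$ by a recursion of the form

$$F_i=F_{i+1}\Psi_i+E_i,\qquad\|E_i\|=O(1/g_*)\,\|F_{i+1}^{-1}\|. \tag{15}$$

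On reaching a release time, we first enlarge $F$ by a diagonal entry $\Phi$ in the released slot.

**Lemma 4.** *We have $N\ge T(\omega)(\ell-h\omega_0)$, $\|F_i^{-1}\|\le1/\Phi$ for all $i$, and $\|F_0\|^2\le g_*^{-C}e^{(1+O(\eta))\ell}$.*

**Proof.** We have $t_0\ge\ell/\omega_0-h$, and in both cases of the timetable

$$t_j\ge(1-\omega_j/\omega_0)\,t_{j-1}+\ell/\omega_0-h.$$

This gives the first claim.

By (T1), the least singular value of $\Psi_i$ is at least $1+cg_*$, where $1/c=O(1)$. If that of $F_{i+1}$ is at least $\Phi$, then that of $F_i$ is at least $(1+cg_*)\Phi-O(1/(g_*\Phi))\ge\Phi$. This gives the second claim.

In particular, all columns have norm at least $\Phi$, while $\|E_i\|\le\eta g_*\Phi$. By (T1) and (T2), $1/\omega_j=O(1/g_*)$. So a backward step multiplies the squared norm of an uncoupled column $j$ at rest by at most $e^{(1+O(\eta))\omega_j}$.

At the end of an exchange, column $j$ has norm $\Phi$. By (14), column 0 at its start has norm at most $g_*^{-C}\Phi$, however large it is at the end. Thus this bound on column 0 holds at every time $t_j$.

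Column $j$ at the start of its exchange has norm at most $g_*^{-C}$ times that of column 0 at the end. Its squared norm at time 0 is therefore at most

$$g_*^{-C}\exp\Big((1+O(\eta))\big(\omega_0(t_j-t_{j-1})+\omega_jt_{j-1}\big)\Big)\le g_*^{-C}e^{(1+O(\eta))\ell}.$$

The same holds for column 0, because $\omega_0t_0\le\ell$. Finally, $\omega_{m-1}N\le\ell$, so the number of columns is at most $1+N\le g_*^{-C}e^{\eta\ell}$. □

By (12) and Lemma 4,

$$\|\Theta_i\|\le\Phi^{-2},\qquad\|F_i\Theta_i\|\le\Phi^{-1},\qquad\|X_i\Theta_i\|\le\Phi^{-1}. \tag{16}$$

**Constructing $Z_i$.** We shall prescribe a positive definite Gram matrix for each new block together with its one or two predecessors. It is realized as follows. The new block is the appropriate combination of the active columns of those predecessors, plus a matrix in unused coordinates of $\mathcal E_-$ whose Gram matrix is the Schur complement.

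**Inactive slots.** A slot $j$ that is never active contributes $u_j$ to every iterate.

For a released slot, note that the formulas in A.4 and A.5 preserve block diagonal form. So at the last two times of its exchange, slot $j$ is not coupled to any other slot. Let $\mathcal C_j$ be the smallest subspace that contains these two vectors and is invariant under $B$ and $K$, with $K=I$ in A.5. By the construction of $F_i$ and $Z_i$, it is orthogonal to the remaining active columns from those times on, and to the other subspaces $\mathcal C_{j'}$.

Inside $\mathcal C_j$ we run the single-vector version of BPSD (in A.4) or of LOBPCG (in A.5) with the preconditioner $K$. The Rayleigh quotient of that vector stays in $(0,g_j]$.

Let $\mathcal I^i$ be spanned by $X_i$ and the vectors of the inactive slots. Then $B$ is positive definite on $\mathcal I^i$. Residuals and trial subspaces split over this orthogonal decomposition, so (RR) has to be checked only for the active part.

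**Lemma 5.** *For $\delta\le g_*^C$ and a suitable $\ell$, the sequence $\mathcal I^i$ has $\theta_{m-1}^0\ge\delta$, stalls for $N$ steps, and satisfies (8).*

**Proof.** The active Ritz values are at most $\Phi^{-2}$, and the others are at most $g_1$. Also

$$\cos^2\angle(u_0,\mathcal I^i)=g_0^{-1}\big((X_i^TX_i)^{-1}\big)_{00}\le1/(g_*\Phi^2).$$

So the sequence stalls. By (12) and Lemma 4, $\theta_{m-1}^0\ge g_*^Ce^{-(1+O(\eta))\ell}$. Take $\ell=(1-\varepsilon)\big(\log(1/\delta)-C\log(1/g_*)\big)$ and enlarge $C$ to absorb $h\omega_0$. □

### A.4 Auxiliary results for Theorem 1

Consider a slot $j$, and write $\xi=\xi_j$ and $\bar\xi=\xi/(1-2\eta)$. Take $\gamma_i=-\xi$ throughout, and $s_i=\bar\xi$ at rest. Thus $\rho_j=(1+\xi)/(1-\bar\xi)$. We admit the tracks with

$$\bar\xi^2\le s_is_{i+1}\le e^\eta\bar\xi^2,\qquad0<s_i\le s_{\max}:=1-\frac1{2\rho_0^2}. \tag{17}$$

Properties (T1) and (T2) follow directly, with $\omega_j$ from (7).

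For (T3), take $n$ even and $0\le a\le\log(s_{\max}/\bar\xi)$, and set

$$a_r=\min\{a,\ \eta r,\ \eta(n/2-r)\},\qquad s_{2r}=\bar\xi e^{a_r},\qquad s_{2r+1}=\bar\xi e^{-\min\{a_r,a_{r+1}\}}.$$

This track satisfies (17). For $a=0$ the product of its multipliers is $\rho_j^n\le\rho_0^n$. For the largest $a$ it is at least $(2\rho_0^2)^{n/2-2a/\eta-2}$, which exceeds $\bar P\rho_0^n$ for a common $n\le C\log(\bar P/g_*)$. Continuity in $a$ gives (T3).

Split $\mathcal E_-=\mathcal E_a\oplus\mathcal E_b$, and split $Z_i$ accordingly into $Z_i^a$ and $Z_i^b$. Let $K=I$ on $\mathcal E_b$ and $K=\kappa^{-1}I$ on its orthogonal complement. Write $\Xi=G/\kappa$. We drop the index $i$ and use a prime for $i+1$. As recursion (15) we take

$$F=\big(F'+F'^{-T}(I+G^{-1})S'\big)\Psi,\qquad\Psi=(I-S')^{-1}(I+\Xi).$$

By (12), this is equivalent to

$$F^TF'=(I+\Xi)(\Theta'^{-1}-G^{-1}). \tag{18}$$

**Lemma 6.** *The $Z_i$ can be chosen so that $X^TR'=0$ and $R^TKR'=0$ in every step. Hence $\mathcal I^i$ is a run with $\mathcal X^i=\mathcal I^i+K\mathcal R^i+\mathcal I^{i+1}$.*

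**Proof.** Prescribe $(Z^a)^TZ^a=\eta S$, $(Z^b)^TZ^b=(1-\eta)S$, and

$$Z^TZ'=-\kappa^{-1}(G-\Theta')(I+\Theta')^{-1},\qquad(Z^b)^TZ'^b=(I+\Theta)^{-T}Z^TZ'.$$

By (16), the Gram matrices required of $(Z^a,Z'^a)$ and $(Z^b,Z'^b)$ are, up to negligible terms,

$$\eta\begin{pmatrix}S&0\\0&S'\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}(1-\eta)S&-\Xi\\-\Xi&(1-\eta)S'\end{pmatrix}.$$

By (17), each slot has $(1-2\eta)^2ss'\ge\xi^2$ and $s,s'\ge\xi^2$. So both matrices are at least $\eta(g_*/\kappa)^2I$ up to negligible terms. They are therefore positive definite and can be realized.

Substituting in (13) and using (18) gives $X^TR'=0$. It follows that

$$R^TR'=(BX)^TR'=G-\Theta'+Z^TZ'(I+\Theta')=(1-\kappa^{-1})(G-\Theta').$$

The contribution of $\mathcal E_b$ to this product is

$$(I+\Theta)^T(Z^b)^TZ'^b(I+\Theta')=-\kappa^{-1}(G-\Theta').$$

Now $R^TKR'$ is $\kappa^{-1}$ times the first expression plus $1-\kappa^{-1}$ times the second. It therefore vanishes, and (RR) applies. □

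**Lemma 7.** *There are symmetric $K_i$ with $\|K_i-K\|=O(\sqrt\eta)$ and $\mathcal I^i+K_i\mathcal R^i=\mathcal I^i+\mathcal I^{i+1}$. Hence the same sequence is generated by BPSD.*

**Proof.** Let $D=X'\Psi-X$, and let $Y$ have the blocks $G^{-1/2}\Xi$, $0$, $-Z$. Note that $Y^TY=\Xi/\kappa+S$. Let $\Sigma$ be diagonal with the entries $\sigma=1+\xi\psi/s$.

Put $\Delta=s'-\xi^2/s$, so that $\psi-1-\xi\sigma=\Delta\psi$. If $z,z'$ are the columns of $Z,Z'$ in a slot, then the corresponding column of $D-Y\Sigma$ has the blocks

$$g_j^{-1/2}\Delta\psi,\qquad0,\qquad\psi\,(z'+z\xi/s),$$

up to a negligible matrix. Hence the Gram matrix of $D\Sigma^{-1}-Y$ is, up to negligible terms, diagonal with the entries

$$(\Delta^2/g_j+\Delta)(\psi/\sigma)^2.$$

By (17), $\Delta=O(\eta)\xi^2/s$. Also $\psi/\sigma\le\min\{s/\xi,\psi\}$. So these entries are $O(\eta\xi)$, and $\|(D\Sigma^{-1}-Y)v\|=O(\sqrt\eta)\|Yv\|$ for all $v$.

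The only nonzero block of $KBX-Y$ is $(1-\kappa^{-1})Z^a$, and $R-BX$ is negligible by (16). Thus $\|(KR-Y)v\|=O(\sqrt\eta)\|Yv\|$ as well.

It follows that $R$ has full column rank. For an orthonormal basis $\hat R$ of its range, the range of $D$ has a basis $\hat D=K\hat R+O(\sqrt\eta)$. Put

$$J=\hat D(\hat R^T\hat D)^{-1}\hat R^TK\hat R-K\hat R,\qquad K_i=K+J\hat R^T+\hat RJ^T.$$

Then $\|J\|=O(\sqrt\eta)$ and $\hat R^TJ=0$. So $K_i$ maps the range of $R$ onto that of $D$, and it agrees with $K$ on the subspaces of the inactive slots. Since $(X,D)$ and $(X,X')$ have the same range, the claim follows from (RR). □

### A.5 Auxiliary results for Theorem 2

Let $g^\circ=\eta/4$. In slot $j$ take $\gamma_i=s_i/2$ throughout, and $s_i=g_j$ at rest. We admit the tracks with

$$g_j\le s_i\le\eta,\qquad|\log(s_{i+1}/s_i)|\le\eta.$$

Then $\psi_i-1=(1+O(\eta))s_i/2$. This gives (T1) and (T2) with $\omega_j=g_j$.

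For (T3) use $s_r=g_j\exp\min\{a,\eta r,\eta(n-r)\}$, where $0\le a\le\log(\eta/g_j)$. At the level $s=\eta$ the multiplier is at least $1+\eta/2$, whereas $\rho_j\le\rho_0\le1+\eta/4$. The continuity argument of A.4 applies again.

**Lemma 8.** *With these tracks, the $F_i$ and $Z_i$ can be chosen so that $\mathcal I^i$ is an LOBPCG run with $\kappa=16$.*

**Proof.** Prescribe $Z_i^TZ_{i+1}=\Gamma_i$. By (12) and (13), the condition $X^TR'=0$ becomes

$$F=F'\Psi+F'^{-T}\big((G^{-1}+S')\Psi-G^{-1}-\Gamma\big).$$

We take this as recursion (15). By (13), the condition $X_{i-1}^TR_{i+1}=0$ becomes

$$Z_{i-1}^TZ_{i+1}=\big(I-(G^{-1}+F_{i-1}^TF_{i+1})\Theta_{i+1}\big)(I+\Theta_{i+1})^{-1},$$

which we also prescribe. By (12), (15) and (16), the right side equals $I-\Psi_{i-1}^T\Psi_i^T(I-S_{i+1})$ up to negligible terms. Up to such terms it is therefore diagonal, with the entries

$$1-\frac{(1-s_{i-1}/2)(1-s_i/2)}{1-s_i}=O(\eta s_i).$$

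So the slots are only negligibly coupled, and in each of them the Gram matrix required of $z_{i-1},z_i,z_{i+1}$ is

$$s_i\left[\begin{pmatrix}1&\frac12&0\\\frac12&1&\frac12\\0&\frac12&1\end{pmatrix}+O(\eta)\right].$$

This is positive definite, so the $Z_i$ exist. Thus $R_{i+1}$ is orthogonal to $X_{i-1}$, $X_i$ and $X_{i+1}$. By (RR), it remains to find $K_i$ for which these three blocks span the active part of the LOBPCG trial subspace (two blocks when $i=0$).

Put $D_i=X_{i+1}\Psi_i-X_i$. For $i\ge1$ let

$$D=D_i-D_{i-1}\operatorname{Diag}\Big(\frac{\psi_i-1}{\psi_{i-1}-1}\Big).$$

The diagonal factor is $I+O(\eta)$. The first two blocks of $D$ are negligible, and its third block has the columns $z_{i+1}-2z_i+z_{i-1}+O(\eta\sqrt{s_i})$. For $i=0$ let $D=D_0$.

By (16), the matrices $D^TD$, $R_i^TD$ and $R_i^TR_i$ are diagonal up to negligible terms. Up to factors $1+O(\eta)$, their entries are as follows.

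| | $D^TD$ | $R_i^TD$ | $R_i^TR_i$ |
|---|---|---|---|
| $i\ge1$ | $2s_i$ | $s_i$ | $g_j+s_i\le2s_i$ |
| $i=0$ | $5g_j/4$ | $g_j$ | $2g_j$ |

Hence every principal angle $\phi$ between the ranges of $R_i$ and $D$ satisfies $\cos^2\phi\ge\frac14-O(\eta)$. In particular, $\sin\phi\le15/17$.

We now use the reflection construction of Knyazev and Lashuk [7]. Let $r,d$ be unit principal vectors at an angle $\phi>0$. Since $\|d\cos\phi-r\|=\sin\phi$, some reflection $J$ of their plane satisfies $(I+J\sin\phi)r=d\cos\phi$. Define $K_i$ in this way on the mutually orthogonal principal planes, and as the identity elsewhere.

Then $K_i$ is symmetric, maps the range of $R_i$ onto that of $D$, and has its spectrum in $[2/17,32/17]$. After scaling, it satisfies (2) with $\kappa=16$. □
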